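# A Short Existence Proof for Equilibria in a Dynamic Game Model of Collective Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collective choice game of Salhab, Malhamé and Le Ny, many agents with linear dynamics each select one of finitely many destinations, while paying for their distance to the population mean. Equilibria are built from a fixed point path, that is, a path equal to the mean of the optimal responses to it. We obtain such a path by minimizing the average optimal tracking cost. The proof rests on one inequality and the Arzelà–Ascoli theorem, and uses no fixed point theorem and no Riccati equation. It requires that the agents' parameters lie in a compact set and that the initial state have a finite mean. The original restriction on the horizon and the null set conditions on the initial distribution are not needed. We also rederive the finite dimensional description of the fixed points for a uniform population and, under a second moment condition, the $\epsilon$-Nash property, with an error that depends on the agent's initial state. For a nonuniform population, this property holds at every minimizer, and at every fixed point if the initial distribution gives no mass to quadrics.

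## I. Introduction

A swarm selecting a nest and an electorate selecting a candidate face the same circularity: each member responds to the group, and the group is the aggregate of these responses. Brock and Durlauf [2] studied a static model of such choices. Salhab, Malhamé and Le Ny [1] introduced a dynamic one within the theory of mean field games (MFG) [3], [4]. Their main result is that a self-reproducing mean trajectory exists, and that tracking it is an approximate Nash equilibrium.

Existence is proved in [1] by Brouwer's theorem for a uniform population. For a nonuniform one, it is proved by Schauder's theorem under a restriction on the horizon. The cooperative model [5] reuses the latter argument, with the same type of restriction. The model with noise [6] treats finitely many types of agents through a continuous finite dimensional map, assuming that a nonsymmetric Riccati equation is solvable. Symmetry breaking for that map is analyzed in [7].

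A related line of work finds equilibria by minimizing a potential. See [8] for finitely many players, and [4], [9], [10] for MFG. Among general results, the closest to ours are those of Graber [11] and of Mazanti, Pfeiffer and Sadeghi Arjmand [12]. There the potential is a function of a probability measure on trajectories, and its minimizers are shown to be concentrated on best responses. Equilibria of this kind may a priori be randomized.

Our argument belongs to this variational family, but its unknown is a single path. The mechanism is borrowed from Lloyd's method in quantization [13]: moving a center to the mean of the points assigned to it lowers a quadratic cost. Our treatment of ties adapts the classical proof that optimal quantizers have negligible cell boundaries [14, Section 4]. The link between MFG and clustering has been used in the opposite direction, to design clustering methods [15].

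## II. Problem Statement and Contributions

Fix $q,r,T>0$ and distinct destinations $p_1,\dots,p_l\in\mathbb R^n$. Agent $i\in\{1,\dots,N\}$ has parameters $\theta_i=(A_i,B_i,M_{i1},\dots,M_{il})$ in a compact set $\Theta$, on which the terminal weights are positive. Its dynamics and cost are

$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i(0)=x_i^0,\qquad u_i\in L^2([0,T],\mathbb R^m),\tag{1}$$

$$\int_0^T\Big(\frac q2|x_i-\bar x|^2+\frac r2|u_i|^2\Big)dt+\min_{1\le j\le l}\frac{M_{ij}}2|x_i(T)-p_j|^2,\tag{2}$$

where $\bar x=\frac1N\sum_kx_k$. We call $a_i=(x_i^0,\theta_i)$ the *type* of the agent. The population is *uniform* if $\Theta$ is a single point $(A,B,M,\dots,M)$. Each of the following cases comes with a distribution $P$ of types.

### A. Deterministic Case

The population is uniform and the initial states are public. The cost $J_i(u_i,u_{-i})$ is (2), and $P$ is the empirical distribution of $a_1,\dots,a_N$.

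### B. Stochastic Case

The initial states are i.i.d. with law $P_0$. The parameters $\theta_i$ are deterministic, and their empirical distributions $P_\theta^N$ converge weakly to some $P_\theta$. The cost $J_i(u_i,u_{-i})$ is the conditional expectation of (2) given $x_i^0$, and $P=P_0\otimes P_\theta$.

### C. The MFG Approach and our Contributions

The MFG approach replaces $\bar x$ in (2) by a given path $z$, computes the mean $G(z)$ of the optimal responses under $P$, and solves $G(z)=z$. An individual response jumps when the preferred destination changes. To make $G$ continuous, [1] assumes that $P_0$ gives no mass to hyperplanes or to quadrics. The horizon restriction serves to construct an invariant set for $G$.

Our proof needs neither continuity of $G$ nor an invariant set. After some least squares facts in Section III, we establish the following.

1. Theorem 3 gives a fixed point for every horizon and every $P$ with a finite first moment. It contains both existence theorems of [1], namely Theorems 6(ii) and 8, and it also covers finite populations.
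2. Theorem 4 recovers the description of the fixed points of a uniform population [1, Theorems 4 and 6].
3. Theorem 6 recovers the $\epsilon$-Nash property [1, Theorem 9]. Remarks 2 and 3 discuss two qualifications that are implicit in [1] and cannot be dropped.

No result of [1] is used in the proofs. We do not revisit its results on Gaussian initial states or on large terminal weights.

### D. Notation

A *path* is a continuous function from $[0,T]$ to $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product on $[0,T]$, and $\|\cdot\|_\infty$ for the supremum norm. A generic type is $a=(x^0,\theta)$, with $\theta=(A,B,M_1,\dots,M_l)$. It has law $P$, and $\mu_0=\mathbb Ex^0$. The positive constants $c,C$ may change between occurrences and depend only on $q,r,T,\Theta$ and the destinations. A *quadric* is the zero set of a nonconstant polynomial of degree at most two.

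## III. Tracking Problem and Basins of Attraction

### A. Tracking Problem

An agent of type $a$ that tracks a path $z$ and aims at $p_j$ pays

$$L_j(u,z,a)=\frac q2\|x-z\|^2+\frac r2\|u\|^2+\frac{M_j}2|x(T)-p_j|^2.\tag{3}$$

Set $V_j(z,a)=\inf_uL_j(u,z,a)$ and $V=\min_jV_j$.

**Lemma 1.** *The cost (3) has a unique minimizer. Its state $X_j(z,a)$ is continuous in $a$ for the supremum norm, and $V_j(z,a)$ is continuous in $a$. For fixed $(A,B,M_j)$,*

$$X_j(z,a)=S(z,x^0,p_j),\qquad V_j(z,a)=Q(z,x^0,p_j),$$

*where $S$ is linear and $Q$ is a nonnegative quadratic form. Moreover, with $b=1+|x^0|$,*

$$\sqrt{V_j(z,a)}+\|X_j(z,a)\|_\infty+\|\dot X_j(z,a)\|\le C(b+\|z\|),\tag{4}$$

$$c\|z\|^2-Cb\|z\|\le V(z,a)-V(0,a)\le C\|z\|^2+Cb\|z\|.\tag{5}$$

*Proof:* See Appendix A.

As in [1], the agent selects the smallest index $j=j(z,a)$ with $V_j=V$. We denote its control by $u^*(z,a)$ and its state by $X(z,a)$, which is measurable in $a$. By uniqueness, $u^*$ is the control generated by the local Riccati feedback of [1].

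### B. Basins of Attraction

For fixed $z$ and $\theta$, the basin of $p_j$ is the set of initial states with $V_j=V$. The next lemma shows that two basins can overlap only on a quadric, and only on a hyperplane in the uniform case. It connects our statements with the hypotheses of [1] and plays no part in the existence proof.

**Lemma 2.** *For fixed $z$, $\theta$ and $j\ne k$, the difference $V_j-V_k$ is a nonconstant polynomial in $x^0$ of degree at most two. It is affine if $M_j=M_k$.*

*Proof:* See Appendix A.

## IV. Fixed Point – General Population

In this section, $P$ is any probability measure on $\mathbb R^n\times\Theta$ that satisfies the following condition.

**Assumption 1.** $\mathbb E|x^0|<\infty$.

For a path $z$, define

$$G(z)=\mathbb E\,X(z,a),\qquad W(z)=\mathbb E\big[V(z,a)-V(0,a)\big].\tag{6}$$

The term $V(0,a)$ is subtracted only so that a first moment suffices. By (5), $W$ is finite, bounded below, and tends to infinity with $\|z\|$. By (4) and the Cauchy–Schwarz inequality,

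$$|G(z)(t)|\le R,\qquad |G(z)(t)-G(z)(s)|\le R\,|t-s|^{1/2},\tag{7}$$

where $R=C(1+\mathbb E|x^0|+\|z\|)$.

Let $y$ be a second path. An agent asked to track $y$ is free to keep the control and the destination it chose for $z$. Hence

$$V(y,a)\le V(z,a)+\frac q2\Big(\|X(z,a)-y\|^2-\|X(z,a)-z\|^2\Big).$$

The expression in parentheses is affine in $X(z,a)$. Subtracting $V(0,a)$ and taking expectations therefore gives

$$W(y)\le W(z)+\frac q2\|G(z)-y\|^2-\frac q2\|G(z)-z\|^2.\tag{8}$$

We use (8) twice. First, let $(z_k)$ be a minimizing sequence of paths for $W$. It is bounded in $L^2$. By (7) and the Arzelà–Ascoli theorem, $G(z_k)$ converges uniformly to a path $y$ along a subsequence. Along this subsequence,

$$W(y)\le W(z_k)+\frac q2\|G(z_k)-y\|^2\longrightarrow\inf W,$$

so $y$ minimizes $W$. Second, let $z$ be any minimizer and take $y=G(z)$ in (8). Then

$$\frac q2\|G(z)-z\|^2\le W(z)-W(G(z))\le0,$$

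so $G(z)=z$. This proves the main theorem.

**Theorem 3.** *Under Assumption 1, $W$ attains its minimum over the set of paths, and every minimizer is a fixed point of $G$.*

If $\mathbb E|x^0|^2<\infty$, then $W$ differs from the mean cost $\mathbb EV(z,a)$ by a constant. The minimizers are then the fixed points of least mean cost, which are those that [1] proposes to select.

## V. Fixed Point – Uniform Population

For a uniform population, a fixed point is determined by the fractions of agents that choose each destination. Let $\Delta_l$ be the probability simplex in $\mathbb R^l$, and define $\Lambda(z)\in\Delta_l$ by $\Lambda_j(z)=P(j(z,a)=j)$.

Let $Y(\mu,p)$ be the optimal state for (3) with $q=0$, initial state $\mu$ and destination $p$. As checked in Appendix B,

$$Y(\mu,p)(t)=e^{At}\mu+\Sigma(t)e^{A^\top(T-t)}\Big(\frac rMI+\Sigma(T)\Big)^{-1}\big(p-e^{AT}\mu\big),\tag{9}$$

where $\Sigma(t)=\int_0^te^{As}BB^\top e^{A^\top s}ds$. For $\lambda\in\Delta_l$, put

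$$p_\lambda=\sum_j\lambda_jp_j,\qquad y_\lambda=Y(\mu_0,p_\lambda),\qquad F(\lambda)=\Lambda(y_\lambda).$$

The regulator trajectory $y_\lambda$ is written $R_1\mu_0+R_2p_\lambda$ in [1]. If $P_0$ gives no mass to hyperplanes, Lemma 2 shows that $F$ is the map $F_s$ of [1]. In the deterministic case, $F$ is the counting map of [1], expressed in fractions.

When $l=2$, the difference $Q(z,x^0,p_2)-Q(z,x^0,p_1)$ is affine in $(z,x^0)$. Thus

$$(V_2-V_1)\big(y_{(\alpha,1-\alpha)},a\big)=h(x^0)+\kappa\alpha\tag{10}$$

for an affine function $h$ and a constant $\kappa$. In [1], this constant is written $\xi_{12}(p_1-p_2)$.

**Theorem 4.** *For a uniform population satisfying Assumption 1:*

*(i) The map $\lambda\mapsto y_\lambda$ is a bijection from the fixed points of $F$ onto those of $G$, with inverse $\Lambda$.*

*(ii) $F$ has a fixed point.*

*(iii) If $l=2$ and $\kappa\le0$, the fixed point is unique.*

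*(iv) If $l=2$, then $\kappa\ge0$.*

*Proof:* See Appendix B.

**Remark 1.** According to [1, Theorem 5], a finite population may have no fixed point when $\kappa<0$. By (iv) this case never occurs, so there is no conflict with Theorem 3.

## VI. Nash Equilibrium

We return to the $N$ player game. Let $z$ be a fixed point of $G$, and let each agent apply $u_i^*=u^*(z,a_i)$. A deviation $u_i$ may be any control that depends measurably on all the initial states. The other agents do not react to it, so this includes full state feedback. Its *gain* is

$$\gamma_i=J_i(u_i^*,u_{-i}^*)-J_i(u_i,u_{-i}^*).$$

The profile is an $\epsilon$-Nash equilibrium if no gain exceeds $\epsilon$. To pass from $P_\theta^N$ to $P_\theta$, we need ties between destinations to be harmless.

**Definition 1.** A path $z$ is *regular* if, for $P$-almost every $a$, we have $X_j(z,a)=X(z,a)$ for all $j$ such that $V_j(z,a)=V(z,a)$.

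**Lemma 5.** *Under Assumption 1, every minimizer of $W$ is regular. If $P=P_0\otimes P_\theta$ and $P_0$ gives no mass to quadrics, then every path is regular.*

*Proof:* See Appendix C.

**Theorem 6.** *Let $z$ be a fixed point of $G$. The following bounds hold for all agents $i\le N$ and all deviations.*

*(i) In the deterministic case, $\gamma_i\le C(1+|x_i^0|^2+|\mu_0|^2)/N$.*

*(ii) In the stochastic case, suppose that $\mathbb E|x^0|^2<\infty$, and that the population is uniform or $z$ is regular. Then there are deterministic numbers $\epsilon_N\to0$ such that, almost surely,*

$$\gamma_i\le\epsilon_N(1+|x_i^0|^2).$$

*For a uniform population, $\epsilon_N=O(N^{-1/2})$.*

*Proof:* See Appendix C.

By Theorem 3 and Lemma 5, a regular fixed point always exists. The second moment condition alone therefore yields strategies that satisfy (ii). In (i), the bound tends to zero uniformly in $i$ whenever $\max_{k\le N}|x_k^0|^2=o(N)$. By the Borel–Cantelli lemma, this holds for almost every i.i.d. sample from a law with a second moment.

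**Remark 2.** The error term in the proof of [1, Theorem 9] is built from costs conditioned on $x_i^0$, so it too depends on $x_i^0$. Our factor $1+|x_i^0|^2$ can be absorbed into $\epsilon_N$ if $P_0$ has bounded support, or if the costs are averaged over $x_i^0$. It cannot be omitted in general (Example 1, Appendix C).

**Remark 3.** The statement of [1, Theorem 9] lists only the second moment condition. For nonuniform populations, however, [1] constructs its fixed points under the condition on quadrics, and Lemma 5 and Theorem 6 then apply to all of them. With no condition on ties, the conclusion can fail at a fixed point that does not minimize $W$ (Example 2, Appendix C).

## VII. Conclusion

In this collective choice model, replacing a tracked path by the mean response to it strictly lowers $W$, unless the path is already a fixed point. The inequality that expresses this fact also shows that $W$ has a minimizer. For compact parameter sets and integrable initial states, it thus gives existence on any horizon, for finite, uniform and nonuniform populations at once. The argument uses the attractive quadratic form of the coupling, and we make no claim for other social costs.

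## Appendix A

### A. Proof of Lemma 1

The state is $x=e^{A\cdot}x^0+Ku$, where $(Ku)(t)=\int_0^te^{A(t-s)}Bu(s)\,ds$. Since $\Theta$ is compact,

$$\|x\|_\infty+\|\dot x\|\le C(|x^0|+\|u\|).\tag{11}$$

The cost $L_j$ is half the squared norm of $Hu-f$ in $L^2\times L^2\times\mathbb R^n$, where

$$Hu=\big(\sqrt q\,Ku,\ \sqrt r\,u,\ \sqrt{M_j}\,(Ku)(T)\big),$$

$$f=\big(\sqrt q\,(z-e^{A\cdot}x^0),\ 0,\ \sqrt{M_j}\,(p_j-e^{AT}x^0)\big).$$

As $H^*H\ge rI$, the unique minimizer is $u=(H^*H)^{-1}H^*f$. This remains true for $q=0$. The vector $f$ is linear in $(z,x^0,p_j)$, and $H$ and $f$ are norm continuous in $a$. This gives the continuity assertions and the maps $S$ and $Q$.

Comparison with $u=0$ yields $Q(z,x^0,p)\le C(\|z\|+|x^0|+|p|)^2$. The optimal control satisfies $\frac r2\|u\|^2\le V_j$, so (4) follows from (11).

When $x^0=0$, (11) gives $\|z\|\le\|x-z\|+C\|u\|$ for every $u$. Hence $c\|z\|^2\le Q(z,0,0)\le C\|z\|^2$. By the Cauchy–Schwarz inequality for $Q$,

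$$\big|V_j(z,a)-V_j(0,a)-Q(z,0,0)\big|\le2\sqrt{Q(z,0,0)\,Q(0,x^0,p_j)}\le Cb\|z\|.$$

Thus every $V_j$ satisfies (5) with the same constants, and so does their minimum. ∎

### B. Proof of Lemma 2

The bounds on the degree follow from Lemma 1. Define the costate $\pi_j$ by

$$\dot\pi_j=-A^\top\pi_j-q(X_j-z),\qquad \pi_j(T)=M_j(X_j(T)-p_j).$$

Integration by parts shows that the first variation of $L_j$ at the optimal control $u$ is $\pi_j(0)^\top\delta x^0+\langle ru+B^\top\pi_j,\delta u\rangle$. Therefore $ru=-B^\top\pi_j$ and $\nabla_{x^0}V_j=\pi_j(0)$. In particular, $(X_j,\pi_j)$ solves the system

$$\dot x=Ax-\tfrac1rBB^\top\pi,\qquad\dot\pi=-A^\top\pi-q(x-z),\tag{12}$$

which does not involve $j$.

Suppose that $V_j-V_k$ is constant in $x^0$. For every $x^0$, the solutions $(X_j,\pi_j)$ and $(X_k,\pi_k)$ then agree at time $0$, and hence at time $T$. This gives

$$M_j(X_j(T)-p_j)=M_k(X_j(T)-p_k).$$

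If $M_j=M_k$, then $p_j=p_k$, which is excluded. Otherwise the equation determines $X_j(T)$, and so $\pi_j(T)$, independently of $x^0$. Solving (12) backward makes $X_j(0)=x^0$ independent of $x^0$, a contradiction. ∎

## Appendix B

### Proof of Theorem 4

We first check (9). For $q=0$, the first order condition reads $u(t)=B^\top e^{A^\top(T-t)}\eta$, with $\eta=\frac Mr(p-x(T))$. The state is then $x(t)=e^{At}\mu+\Sigma(t)e^{A^\top(T-t)}\eta$. Setting $t=T$ and solving for $\eta$ gives (9).

(i) Suppose that a control $u$ generates the path $z$ from $\mu_0$. The term $\frac q2\|x-z\|^2$ has zero derivative at $u$. By convexity, $u$ minimizes (3) if and only if it minimizes (3) with that term deleted. Hence

$$z=S(z,\mu_0,p)\iff z=Y(\mu_0,p).$$

By linearity of $S$, we have $G(z)=S(z,\mu_0,p_{\Lambda(z)})$. So $G(z)=z$ if and only if $z=y_{\Lambda(z)}$. In that case $F(\Lambda(z))=\Lambda(z)$. Conversely, if $F(\lambda)=\lambda$, then $z=y_\lambda$ satisfies $\Lambda(z)=\lambda$, and thus $z=y_{\Lambda(z)}$.

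(ii) This follows from (i) and Theorem 3.

(iii) By (10), the fixed points of $F$ correspond to the solutions of $\alpha=P(h(x^0)+\kappa\alpha\ge0)$. For $\kappa\le0$ the right side is nonincreasing in $\alpha$, so there is at most one solution.

(iv) Let $d=p_1-p_2$ and $w=Y(0,d)$, so that $y_{(\alpha,1-\alpha)}=y_{(0,1)}+\alpha w$. Let $\widetilde Q$ be the symmetric bilinear form of $Q$. Then (10) gives $\kappa=-2\widetilde Q\big((w,0,0),(0,0,d)\big)$, and hence

$$Q(sw,0,d)=Q(0,0,d)-\kappa s+Q(w,0,0)s^2,\qquad s\in\mathbb R.$$

The left side is at least the optimal cost for $q=0$, with equality at $s=1$. Its derivative therefore vanishes at $s=1$, and $\kappa=2Q(w,0,0)\ge0$. ∎

## Appendix C

### A. Proof of Lemma 5

Let $z$ minimize $W$. The derivation of (8) is valid for any measurable way of breaking ties, and $W$ does not depend on that choice. Every measurable selection of optimal destinations therefore produces the mean path $z$.

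Fix $j$ and a measurable set $E$ of types on which $V_j=V$. Switching the selection to $j$ on $E$ leaves the mean unchanged, so $\mathbb E[1_E(X_j-X)(t)]=0$ for every $t$. As $E$ is arbitrary, $X_j(t)=X(t)$ almost surely on $\{V_j=V\}$. Taking rational $t$ and using continuity of the paths shows that $z$ is regular.

Under the condition on quadrics, Lemma 2 and Fubini's theorem show that ties have probability zero for every path $z$. ∎

### B. Proof of Theorem 6

We compare the game cost with the tracking cost, as is standard since [3]. Write $x_k^*=X(z,a_k)$ and $v_i=V(z,a_i)$, and set

$$e_i=\frac1N\sum_{k\ne i}(x_k^*-z).$$

Whatever control agent $i$ uses, $x_i-\bar x=(1-\frac1N)(x_i-z)-e_i$. For $0<s\le1$, expanding the square and applying Young's inequality gives

$$\Big|\|x_i-\bar x\|^2-\|x_i-z\|^2\Big|\le\Big(s+\frac2N\Big)\|x_i-z\|^2+\frac2s\|e_i\|^2.$$

The tracking cost $\min_jL_j(u_i,z,a_i)$ is at least $v_i$, with equality at $u_i^*$. In the stochastic case $e_i$ is independent of $x_i^0$, and in the deterministic case it is not random. Consequently,

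$$J_i(u_i^*,u_{-i}^*)\le\Big(1+s+\frac2N\Big)v_i+\frac qs\,\mathbb E\|e_i\|^2,$$

$$J_i(u_i,u_{-i}^*)\ge\Big(1-s-\frac2N\Big)v_i-\frac qs\,\mathbb E\|e_i\|^2.$$

If $s+2/N>1$, the second bound holds simply because $J_i\ge0$. Subtracting, we obtain

$$\gamma_i\le2\Big(s+\frac2N\Big)v_i+\frac{2q}s\,\mathbb E\|e_i\|^2.\tag{13}$$

(i) Here $z=\frac1N\sum_kx_k^*$. Thus $e_i=(z-x_i^*)/N$ and $q\|e_i\|^2\le2v_i/N^2$. With $s=1/N$, (13) gives $\gamma_i\le10v_i/N$. By Theorem 4(i) and (9), $\|z\|\le C(1+|\mu_0|)$, and (4) completes the proof.

(ii) Let $g(\theta)=\int X(z,(x^0,\theta))\,dP_0(x^0)$, so that $z=\int g\,dP_\theta$. By (4), $\|g(\theta)\|_\infty$ and $\mathbb E\|x_k^*\|^2$ are bounded uniformly in $\theta$ and $k$. The paths $x_k^*$ are independent, with means $g(\theta_k)$. Splitting $e_i$ into its mean and its fluctuation gives

$$\mathbb E\|e_i\|^2\le2\Big\|\int g\,dP_\theta^N-\int g\,dP_\theta\Big\|^2+\frac{C'}N=:\delta_N^2,\tag{14}$$

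where $C'>0$ is independent of $i$ and $N$. Take $s=\min(1,\delta_N)$ in (13) and bound $v_i$ by (4). This gives the stated inequality with $\epsilon_N=O(\delta_N)$. For a uniform population, the first term in (14) is zero, and the proof is complete.

It remains to show that this term tends to zero when $z$ is regular. By continuity of the $V_j$, an index that is not optimal at $a$ is not optimal near $a$. So $X(z,\cdot)$ is continuous at every type whose optimal indices all give the same path, that is, $P$-almost everywhere. By Fubini's theorem, (4) and dominated convergence, $g$ is continuous at $P_\theta$-almost every $\theta$.

Weak convergence implies convergence of the integrals of bounded measurable functions that are continuous almost everywhere for the limit measure [16, Section 2]. Hence $\int g(\theta)(t)\,dP_\theta^N\to z(t)$ for each $t$. Bounded convergence in $t$ then gives $\delta_N\to0$. ∎

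### C. Examples for Remarks 2 and 3

These examples are not used in the proofs. Both are in the stochastic case, with $n=m=1$, $A=0$ and $B=q=r=T=M_1=1$.

**Example 1.** Let $l=1$ and $p_1=0$, and let $P_0$ be standard Gaussian, so that $z=0$. For controls that depend only on $x_i^0$, the cost $J_i$ is, up to a constant, the tracking cost with weight $(1-1/N)^2$ in place of $q$. Its minimizer solves $\ddot x=(1-1/N)^2x$, whereas $x_i^*$ solves $\ddot x=x$. By homogeneity, the best gain among these controls is $c_N|x_i^0|^2$ with $c_N>0$. For each $N$, this is unbounded in $x_i^0$.

**Example 2.** Let $l=2$, $p_1=1$, $p_2=-1$ and $x^0=0$, and take $z(t)=t/2$. Then $X_1=z$ and $V_1=1/4$. The value $V_2$ is continuous in $M_2$, at most $1/24+M_2/2$, and at least $1/4$ when $M_2=1$. Let $M^*>0$ be the least weight for which $V_2=1/4$, and let $M_{i2}$ increase strictly to $M^*$. For the limiting type, the tie is resolved in favor of $p_1$, so $z$ is a fixed point.

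Every actual agent nevertheless chooses $p_2$. Both $\bar x$ and $x_N^*$ therefore converge to the path $X_2$ of the limiting type. If the best gain of agent $N$ tended to zero, $X_2$ would be optimal for destination $p_2$ both when tracking $z$ and when tracking itself. By (12), this gives $\ddot X_2=X_2-z$ and $\ddot X_2=0$, so $X_2=z$. But $z$ violates the terminal condition $\dot X_2(1)=-M^*(X_2(1)+1)$.
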